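# WHICH TARGETS CAN COMPOSABLE COARSE-TO-FINE MODELS APPROXIMATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which random evolutions can be approximated by exactly composing coarse-to-fine generative models when the coarse recovery error $\varepsilon$ tends to zero and the decoder's Lipschitz constant $L$ is unrestricted. Anonymous (2027) posed this question and exhibited one approximable target. If the coarse flow may be chosen, and the coarse dimension is at least three, we show that a mean-square continuous target is approximable exactly when its coarse part is deterministic. If the flow is prescribed, the answer depends on its global dynamics. For the product of an isometric flow on $\mathbb R^k$ with a dissipative or linear hyperbolic flow, no random target is approximable when $k\le1$. When $k\ge3$, the approximable targets are exactly those that share two time symmetries of the flow. On any hyperbolic set, small recovery error forces exactly independent reconstructions unless $L>\exp(\kappa/\varepsilon^2)$, and a horseshoe shows that this scale is optimal. On a hyperbolic attractor with one unstable direction, no value of $L$ avoids independence.

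## 1 INTRODUCTION

Generative downscaling supplies the fine detail that a coarse simulation leaves undetermined. When it is used along a trajectory, the sampled detail should persist in time as it does in the physical system. The simplest architecture has no explicit place to keep that detail. It restricts the current state $u$ to a coarse state $Ru$, advances it with a deterministic flow $\phi_t$, and samples from a decoder $G$:

$$Q_t(u)=G(\phi_t(Ru)),\qquad t>0. \tag{1}$$

Its predictions are the same for all step sizes when

$$Q_sQ_t=Q_{s+t},\qquad s,t>0. \tag{2}$$

Anonymous (2027) proved that, for a Lipschitz decoder, such a model makes one initial random choice and afterwards samples independently. The choice can only be stored in the discrepancy between the decoder's input and the restriction of its output. If this discrepancy has size $\varepsilon$ and the decoder has Lipschitz constant $L$, the rollout is within $O(L\varepsilon)$ of independent reconstruction. With $L$ of order $1/\varepsilon$, they approximated one particular target, a rotating random direction. They asked which mean-square continuous targets can be approximated as $\varepsilon\to0$ when $L$ may grow.

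The practical issue is whether a sufficiently sensitive decoder can replace memory. We show that this depends on the coarse dynamics, and that for standard dissipative systems it cannot.

Theorem 1 classifies the approximable targets for flows consisting of $k$ undamped modes and a dissipative or linear hyperbolic part, apart from one borderline case at $k=2$. With at most one undamped mode, every rollout is exactly independent across time, whatever the values of $L$ and $\varepsilon$. With at least three, the only restrictions come from periodicity of the coarse flow. Corollary 2 then answers the question when the flow is part of the model.

Theorem 3 treats uniformly hyperbolic dynamics, with no assumption on the long-time behavior of the flow elsewhere. The earlier $O(L\varepsilon)$ bound is informative only for $L\ll1/\varepsilon$. We show that the distance to independence is zero up to $L=\exp(\kappa/\varepsilon^2)$, and for every $L$ on attractors with one unstable direction. Proposition 4 shows that the exponential scale is sharp.

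All the impossibility results come from one object: the set of coarse states at which the decoder makes no initial choice. This set is closed, invariant under the forward flow, and $\varepsilon$-dense. For many flows these properties, together with the Lipschitz bound, force it to contain the initial state.

## 2 SETTING AND RELATION TO EXISTING THEORY

Let $C=\mathbb R^d$, $X=C\times\mathbb R^m$, and $R(c,z)=c$. Every surjective linear restriction has this form in suitable coordinates. Let $(\phi_t)_{t\in\mathbb R}$ be the flow of a globally Lipschitz vector field. A decoder $G:C\to\mathcal P_2(X)$ is *$(L,\varepsilon)$-admissible* if Eq. (2) holds and, for all $c,c'\in C$,

$$W_2(G(c),G(c'))\le L|c-c'|,\qquad \int|Ru-c|^2\,G(c,du)\le\varepsilon^2. \tag{3}$$

Here $W_2$ is the quadratic Wasserstein distance, and $L,\varepsilon$ are finite. The positive-time rollout depends on its initial state $x$ only through $c_0=Rx$. We call it *independent* if $\mathrm{Law}(U_{t_1},\dots,U_{t_n})=\bigotimes_jG(\phi_{t_j}c_0)$ for all $0<t_1<\dots<t_n$.

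Fix a horizon $T>0$. A *target* is a mean-square continuous $X$-valued process $(Z_t)_{0\le t\le T}$. For $t_j=jT/n$, let $W_{2,n}$ be the Wasserstein distance for the squared cost $(T/n)\sum_j|u_j-v_j|^2$. Set

$$D(G,Z)=\liminf_{n\to\infty}W_{2,n}\big(\mathrm{Law}(Z_{t_1},\dots,Z_{t_n}),\,\mathrm{Law}(U_{t_1},\dots,U_{t_n})\big).$$

The target is *approximable from $c_0$* if there are $(L_i,\varepsilon_i)$-admissible decoders $G_i$ with $\varepsilon_i\to0$ and $D(G_i,Z)\to0$. No bound is placed on $L_i$. Our constructions have continuous paths, so for them the lower limit is a limit.

We use the following result of Anonymous (2027, Theorem 1 and Proposition 6). Put $P(x)=G(Rx)$. Let $S$ be the closure of the union of the supports of the laws $P(x)$, and let $\mathcal M=P(S)$ be the set of *class laws*. For an admissible decoder:

- **(S1)** $P^2=P$, the set $\mathcal M$ is closed in $\mathcal P_2(X)$, and each $\mu\in\mathcal M$ satisfies $P(v)=\mu$ for $\mu$-almost every $v$.
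- **(S2)** $PQ_t=Q_t$, and $\mu Q_t\in\mathcal M$ whenever $\mu\in\mathcal M$.
- **(S3)** The rollout from $x$ has joint laws $\mathbb E\bigotimes_j\big(P(V)Q_{t_j}\big)$, where $V\sim P(x)$.

These statements also hold in the *compact setting*, where $C$ is a compact invariant subset of $\mathbb R^d$ and $\mathbb R^m$ is replaced by a closed ball whose radius may depend on the decoder. We use that setting only where indicated.

**Related work.** Statement (S1) belongs to the theory of idempotent kernels (Blackwell, 1942). The closest work is Anonymous (2027), whose Theorem 5 and Proposition 9 are the $O(L\varepsilon)$ bound and the rotation example described above. Spitzer et al. (2026) study a different loss of memory, caused by composing exact short-time transitions of a coarsely observed system. Berman et al. (2026) attach random labels to transitions, but redraw them at each step and condition on the full state.

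Low-dimensional noise can generate high-dimensional distributions through sensitive maps (Bailey and Telgarsky, 2018; Perekrestenko et al., 2020). Here the noise must also survive every restriction and reconstruction. For this purpose we use probability-valued retractions (Ambrosio and Puglisi, 2020) that commute with the flow, extending the device in the rotation example. Writing a prescribed process on a Rokhlin tower is a classical technique of ergodic theory.

Theorem 3 has two antecedents in dynamics. A homeomorphism close to the identity that commutes with an expansive homeomorphism is the identity (Walters, 1970). Curves tend to have large orbit closures under hyperbolic maps (Franks, 1977). Our kernels are close to the identity only in mean square, and Proposition 4 shows that the deterministic rigidity statement fails for them.

## 3 A CLASSIFICATION OF APPROXIMABLE TARGETS

Let $C=\mathbb R^k\times\mathbb R^l$, where either factor may be absent, and suppose

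$$\phi_t(e,f)=(\psi_te,\chi_tf). \tag{4}$$

The maps $\psi_t$ are Euclidean isometries. They describe undamped waves, conserved quantities, and uniform drift. For the second factor, assume that there is a dense set of $f\in\mathbb R^l$ such that, for all $f'\in\mathbb R^l$,

$$\liminf_{n\to\infty}|\chi_nf'-\chi_nf|+\liminf_{n\to\infty}|\chi_{-n}f'-\chi_{-n}f|<\infty\quad\Longrightarrow\quad f'=f. \tag{5}$$

Appendix B verifies this condition for two families.

- *Linear hyperbolic flows:* $\chi_t=e^{tA}$, where $A$ has no eigenvalue on the imaginary axis.
- *Dissipative flows:* the vector field $w$ is $C^1$, satisfies $\langle Dw(f)\xi,\xi\rangle\le-\lambda|\xi|^2$ outside a ball for some $\lambda>0$, and has a global attractor with empty interior.

Every linear flow with a matrix diagonalizable over $\mathbb C$ has the form (4) after a linear change of coordinates, and $k$ counts its eigenvalues on the imaginary axis. The dissipative family includes the Lorenz system and Galerkin truncations of the zero-mean viscous Burgers and Navier–Stokes equations. In these examples the quadratic term is cut off radially outside an absorbing ball to make the field globally Lipschitz. Negative divergence on the attractor gives it zero volume.

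For $c_0=(e_0,f_0)$, define two closed subgroups $\Gamma_0\subseteq\Gamma$ of $\mathbb R$:

$$\Gamma=\{s:\phi_sc_0=c_0\},\qquad \Gamma_0=\{s:\phi_sc=c\ \text{ for all }c\in\mathbb R^k\times\{f_0\}\}.$$

A target *lies over $c_0$* if $Z_t=(\phi_tc_0,z_t)$ almost surely for each $t$. It is *compatible* if, in addition, there is a random path $\tilde z\in L^2_{\rm loc}([0,\infty);\mathbb R^m)$ whose restriction to $[0,T]$ has the law of $z$ and which satisfies, for $s>0$,

$$\tilde z(s+\cdot)\overset{\rm law}{=}\tilde z\quad(s\in\Gamma),\qquad\quad \tilde z(s+\cdot)=\tilde z\ \text{ a.s.}\quad(s\in\Gamma_0). \tag{6}$$

**Theorem 1.** *Assume Eqs. (4)–(5).*

1. *Suppose $k\le1$. For every admissible decoder, the rollout from every initial state is independent, and*
$$D(G,Z)^2\ge\int_0^T\mathbb E|Z_t-\mathbb EZ_t|^2\,dt.$$
*A target is approximable from $c_0$ if and only if it is deterministic and compatible.*

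2. *Suppose $k\ge3$, or $k=2$ and $\psi$ fixes $e_0$. A target is approximable from $c_0$ if and only if it is compatible.*

*The sufficiency in part 2 does not require Eq. (5).*

If the orbit of $c_0$ is injective on $[0,T]$, every target over $c_0$ is compatible. To see this, extend $z$ by zero, and repeat it periodically if the orbit eventually closes. Part 2 then includes Brownian and non-Markovian fine scales.

At an equilibrium, $\Gamma=\mathbb R$, so the target must be stationary. If $\psi$ has two incommensurable frequencies, this is the only restriction. For rotation with unit angular velocity in each coordinate plane, as in the experiment of Anonymous (2027), the fine components approximable from the origin are exactly the restrictions of stationary $2\pi$-periodic processes.

**Remark.** Taking $\psi_t=\mathrm{Id}$ gives a design rule. Appending two passive coordinates to any coarse flow makes every target over an injective orbit segment approximable. Appending one to a dissipative flow leaves every rollout independent.

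The next result allows the flow to be chosen. It also shows that approximability cannot be decided by inspecting the flow near the simulated trajectory.

**Corollary 2.** *Let $d\ge3$.*

1. *Suppose a smooth vector field has an orbit from $c_0$ that is injective on $[0,T]$. There are two smooth, globally Lipschitz fields agreeing with it near this orbit segment with the following properties. Under the first, every target over $c_0$ is approximable. Under the second, only deterministic targets are.*

2. *If the coarse flow may vary along the approximating sequence, a target is approximable if and only if $RZ$ is deterministic.*

## 4 CHAOTIC COARSE FLOWS AND A SENSITIVITY BOUNDARY

We now drop the product structure and take a smooth vector field $v$. A compact invariant set $\Lambda$ without equilibria is *hyperbolic* if it carries a continuous invariant splitting $\mathbb R^d=E^s\oplus\mathbb Rv\oplus E^u$, with uniform exponential contraction on $E^s$ and expansion on $E^u$. It is a *hyperbolic attractor* if it also attracts a neighborhood and contains a dense forward orbit.

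**Theorem 3.** *Let $\Lambda$ be a hyperbolic set. There are $\varepsilon_0,\kappa>0$, depending only on the flow and $\Lambda$, with the following property. If $G$ is $(L,\varepsilon)$-admissible and $0<\varepsilon\le\varepsilon_0$, the rollout from every $c_0\in\Lambda$ is independent in each of these cases:*

1. *$L\le\exp(\kappa/\varepsilon^2)$.*
2. *$\Lambda$ is a hyperbolic attractor with $\dim E^u=1$, and $L$ is arbitrary.*

*Part 1 also holds in the compact setting.*

In case 2, no random target is approximable. This covers every hyperbolic attractor of a three-dimensional flow other than a limit cycle. The same conclusion holds, by a simpler argument, for attracting equilibria, limit cycles, and quasi-periodic tori (Appendix C).

The exponent in part 1 has a short explanation. A stored coarse state strays from the reference orbit with probability $O(\varepsilon^2)$ at each time. Some realization therefore follows that orbit for a time of order $\varepsilon^{-2}$, and hyperbolicity makes it exponentially close in the middle of this interval. The Lipschitz bound turns this closeness into a smaller probability of straying. Unless $L$ is exponentially large, the two estimates force the probability to be zero.

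Let $\Lambda_*$ be the unit-time suspension of an affine horseshoe. Its points are written $[\omega,s]$, with $\omega\in\{0,1\}^{\mathbb Z}$, and the flow is $\phi_t[\omega,s]=[\omega,s+t]$.

**Proposition 4.** *Take $C=\Lambda_*$ in the compact setting. Let $c_0=[\omega,0]$, where $\omega$ is nonconstant and contains arbitrarily long blocks of ones.*

1. *There is $\kappa'<\infty$ such that, for every sufficiently small $\varepsilon>0$, some $(\exp(\kappa'/\varepsilon^2),\varepsilon)$-admissible decoder has a rollout from $c_0$ that is not independent.*
2. *Every target over $c_0$ is approximable.*

Thus part 1 of Theorem 3 is optimal up to the value of $\kappa$. Chaos alone does not rule out approximation, but it can make even the first departure from independence exponentially expensive.

## 5 CONCLUSION AND LIMITATIONS

Under exact composition, the temporal dependence available to a sensitive decoder is governed by the global coarse dynamics. Sufficiently many undamped modes permit every target with the right symmetries. Dissipative flows on Euclidean space, and hyperbolic attractors with one unstable direction, permit no random target.

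We do not classify all prescribed flows. Theorem 1 omits nontrivial Jordan blocks on the imaginary axis and the case $k=2$ with $e_0$ moving. Appendix B shows that part 2 can fail in the latter case. We do not know whether part 2 of Theorem 3 holds with several unstable directions. All results use exact composition at all times and the uniform recovery bound in Eq. (3). In particular, part 1 of Theorem 1 uses this bound far from the attractor.

## REFERENCES

L. Ambrosio and D. Puglisi. Linear extension operators between spaces of Lipschitz maps and optimal transport. *J. Reine Angew. Math.*, 764:1–21, 2020.

Anonymous. Structure and limits of composable coarse-to-fine generative models. Submitted to ICLR, 2027.

B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. arXiv:1810.11158, 2018.

J. Berman, T. Blickhan, and B. Peherstorfer. Stochastic lifting for generating trajectories of stochastic physical systems. arXiv:2605.29194, 2026.

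D. Blackwell. Idempotent Markoff chains. *Ann. of Math.*, 43:560–567, 1942.

R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 29:181–202, 1975.

T. Fisher and B. Hasselblatt. *Hyperbolic Flows*. European Mathematical Society, 2019.

J. Franks. Invariant sets of hyperbolic toral automorphisms. *Amer. J. Math.*, 99:1089–1095, 1977.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

D. A. Lind. Locally compact measure preserving flows. *Adv. Math.*, 15:175–193, 1975.

S. Lisini. Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var. Partial Differential Equations*, 28:85–120, 2007.

R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.*, 11:274–277, 1960.

D. Perekrestenko, S. Müller, and H. Bölcskei. Constructive universal high-dimensional distribution generation through deep ReLU networks. arXiv:2006.16664, 2020.

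A. Spitzer, G. Abati, L. Baldassari, T. Muser, C. Shi, and I. Dokmanić. Generative forecasting from coarse observations: Does cascading help? arXiv:2611.00686, 2026.

P. Walters. Homeomorphisms with discrete centralizers and ergodic properties. *Math. Systems Theory*, 4:322–326, 1970.

## A PURE STATES AND SEEDS

Fix an $(L,\varepsilon)$-admissible decoder. Write $K(c)=R_\#G(c)$ for the law of the recovered coarse state, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. The kernel $K$ is $L$-Lipschitz and satisfies $W_2(K(c),\delta_c)\le\varepsilon$. Since $R$ is onto, (S1)–(S2) give

$$G(c)Q_t=G(\phi_tc),\qquad t\ge0, \tag{7}$$

where $Q_0=P$. Define the set of *pure states* by

$$\Sigma=\{c\in C:G(c)\in\mathcal M\}.$$

A *seed for $c$* is a random variable $Y$ with $Y\in\Sigma$ almost surely and $\mathbb E\,G(Y)=G(c)$. In particular, a pure state is a constant seed for itself.

**Lemma 5.** *The following hold in both the Euclidean and the compact setting.*

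1. *$\Sigma$ is closed, and $\phi_t\Sigma\subseteq\Sigma$ for $t\ge0$.*
2. *A draw from $K(c)$ is a seed for $c$. If $Y$ is a seed for $c$ and $t\ge0$, then $\phi_tY$ is a seed for $\phi_tc$.*
3. *Every seed $Y$ for $c$ satisfies $\|Y-c\|_2\le2\varepsilon$. It can be coupled with $Y'\sim K(c)$ so that $|Y-Y'|\le2\varepsilon$ almost surely.*
4. *If $Y_n$ is a seed for $c_n$ and $c_n\to c$, the laws of $Y_n$ are tight, and every weak limit is the law of a seed for $c$.*
5. *For any seed $Y$ for $c_0$, the rollout has joint laws $\mathbb E\bigotimes_jG(\phi_{t_j}Y)$. In particular, it is independent if $c_0\in\Sigma$.*

*Proof.* Part 1 follows from continuity of $G$, closedness of $\mathcal M$, (S2), and Eq. (7).

A draw $V\sim G(c)$ lies in $S$, so $G(RV)=P(V)\in\mathcal M$. Also $\mathbb EP(V)=G(c)$ because $P^2=P$. Thus $RV$ is a seed. Applying $Q_t$ to $\mathbb EG(Y)=G(c)$ proves the rest of part 2.

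Given any seed $Y$ for $c$, draw $V\sim G(Y)$ and put $Y'=RV$. Then $V$ has law $G(c)$, and (S1) gives

$$G(Y')=P(V)=G(Y)\quad\text{almost surely}. \tag{8}$$

Equation (3) bounds both $\|Y'-Y\|_2$ and $\|Y'-c\|_2$ by $\varepsilon$. By Eq. (8), $\delta_Y$ and $\delta_{Y'}$ are within $\varepsilon$ of the same measure $K(Y)$, so $|Y-Y'|\le2\varepsilon$. This proves part 3. Equations (7)–(8) and (S3) give part 5.

Tightness in part 4 follows from part 3. A weak limit is concentrated on the closed set $\Sigma$. The mixture identity passes to the limit because $c\mapsto\int h\,dG(c)$ is bounded and continuous whenever $h$ is. □

For a seed $Y$ for $c_0$, define the *mean path*

$$\bar U_t=\int u\,G(\phi_tY,du),\qquad t\ge0.$$

It is continuous, and $\sup_{t\le T}|\bar U_t|$ is square integrable. Let $\mathcal H=L^2([0,T];X)$.

**Lemma 6.** *The law of $\bar U$ does not depend on the choice of seed. It is invariant under the time shift by any $s>0$ with $\phi_sc_0=c_0$. Moreover, $\|R\bar U_t-\phi_tc_0\|_2\le\varepsilon$, and, with distances taken in $\mathcal H$,*

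$$W_2\big(\mathrm{Law}(Z),\mathrm{Law}(\bar U)\big)\le D(G,Z).$$

*Proof.* By Eq. (7), $\bar U$ is a function of $G(Y)$. By Eq. (8), $G(Y)$ has the same law for every seed. If $\phi_sc_0=c_0$, then $\phi_sY$ is another seed for $c_0$, which gives the shift invariance. The coarse estimate follows from Jensen's inequality and Eq. (3).

The last assertion uses the averaging argument of Anonymous (2027, Corollary 8). Regard the sampled sequences as step functions $Z^n,U^n,\bar U^n\in\mathcal H$. Mean-square continuity gives $Z^n\to Z$ and $\bar U^n\to\bar U$ in mean square. Given $Y$, the steps of $U^n-\bar U^n$ are independent and centered. Hence, for $h\in\mathcal H$,

$$\mathbb E\langle U^n-\bar U^n,h\rangle^2\le\frac Tn\,\|h\|_{\mathcal H}^2\sup_{0<t\le T}\mathbb E|U_t|^2\longrightarrow0.$$

For every finite-rank orthogonal projection $\Pi$, it follows that $W_2(\mathrm{Law}(\Pi Z),\mathrm{Law}(\Pi\bar U))\le D(G,Z)$. Let $\Pi$ increase to the identity. □

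**Mass cannot cross a gap.** If $\mu,\nu$ are concentrated on $A\cup B$ and $\operatorname{dist}(A,B)=a>0$, then

$$a^2|\mu(A)-\nu(A)|\le W_2^2(\mu,\nu). \tag{9}$$

Along a $W_2$-Lipschitz path of such measures, subdivision into $n$ equal steps bounds the total change of $\mu(A)$ by $O(1/n)$. The mass of $A$ is therefore constant.

## B PROOF OF THE CLASSIFICATION

### B.1 THE TWO FAMILIES SATISFY EQ. (5)

Under a linear hyperbolic flow, every nonzero vector tends to infinity in at least one time direction. Equation (5) follows for all $f$.

For a dissipative flow, suppose the derivative bound holds for $|f|\ge r_0$. Integration along rays gives $\langle w(f),f\rangle<0$ for all large $|f|$. An unbounded backward orbit therefore tends to infinity. The points with bounded backward orbits form the global attractor, so the other points are dense.

Let $f$ be one of these other points, and suppose $\liminf_n|\chi_{-n}f'-\chi_{-n}f|<b<\infty$. Choose $s_0$ such that $|\chi_{-s}f|>r_0+b$ for $s\ge s_0$. There are arbitrarily large $n$ for which the two orbits are less than $b$ apart at time $-n$. On $[-n,-s_0]$, as long as their distance is below $b$, the segment joining them avoids the ball of radius $r_0$, and the distance decreases at rate $\lambda$. At time $-s_0$ it is thus at most $be^{-\lambda(n-s_0)}$. Letting $n\to\infty$ gives $f'=f$.

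### B.2 NECESSARY CONDITIONS

**Step 1: seeds can be confined to the undamped directions.** Let $c=(e,f)$, with $f$ in the dense set of Eq. (5). Put

$$Y_n=\phi_nY_n',\qquad Y_n'\sim K(\phi_{-n}c). \tag{10}$$

For $t\ge-n$, the variable $\phi_tY_n$ is a seed for $\phi_tc$. If $Y$ is any weak subsequential limit, Lemma 5 shows that $\phi_tY$ is a seed for $\phi_tc$ for every real $t$. Hence $\|\phi_tY-\phi_tc\|_2\le2\varepsilon$ for every real $t$.

By Fatou's lemma, the second component of $Y$ satisfies the premise of Eq. (5) almost surely. Thus $Y\in\mathbb R^k\times\{f\}$. By density and Lemma 5(4), every $(e,f)\in C$ has a seed in $\mathbb R^k\times\{f\}$.

**Step 2: every state is pure when $k\le1$.** For $k=0$, Step 1 says that $c$ is a seed for itself, so $c\in\Sigma$.

Let $k=1$, and fix $f$ in the dense set. The law of the first component of $Y_n$ in Eq. (10) is $L$-Lipschitz in $e$, because $\psi_n$ and $\psi_{-n}$ are isometries. Choose a subsequence along which $Y_n$ converges weakly for every rational $e$. Let $\mu_e$ be the limiting law of the first component. Lower semicontinuity of $W_2$ gives

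$$W_2(\mu_e,\mu_{e'})\le L|e-e'|,\qquad W_2(\mu_e,\delta_e)\le2\varepsilon.$$

Each $\mu_e$ is concentrated on the closed set $\Sigma_f=\{e':(e',f)\in\Sigma\}$. If this set missed an interval $(a,b)$, Eq. (9) would make $\mu_e([b,\infty))$ constant over rational $e$. But this mass tends to $0$ as $e\to-\infty$ and to $1$ as $e\to+\infty$. Therefore $\Sigma_f=\mathbb R$, and closedness gives $\Sigma=C$.

All rollouts are consequently independent and have deterministic mean paths. Lemma 6 gives the lower bound in part 1, so approximable targets are deterministic.

**Step 3: approximable targets are compatible.** Let $k$ be arbitrary, and let $G_i$ approximate $Z$. Lemma 6 and mean-square continuity show that $Z$ lies over $c_0$. If $\Gamma\cap(0,T]$ is empty, compatibility is automatic, as noted after Theorem 1.

Otherwise, fix $s\in\Gamma\cap(0,T]$. For each $G_i$, use a seed in $\mathbb R^k\times\{f_0\}$, and let $z^i$ be the fine component of its mean path. This process satisfies the first condition of Eq. (6) by Lemma 6, and the second by the definition of $\Gamma_0$.

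The laws of $z^i$ on $[0,T]$ converge to that of $z$. The laws on each interval $[js,js+T]$ are translates of these, so the sequence is tight in $L^2_{\rm loc}$. Time shifts are continuous on this space. Any weak limit $\tilde z$ therefore satisfies Eq. (6).

### B.3 CONSTRUCTION OF THE DECODERS

If $Z$ is deterministic and compatible, then $z_t=g(\phi_tc_0)$ for almost every $t$ and some Borel $g$. Indeed, either the orbit is injective on $[0,T]$, or $z$ repeats with the orbit. Approximate $g$ by bounded Lipschitz functions in $L^2$ of the occupation measure of the orbit segment. The corresponding decoders $c\mapsto\delta_{(c,g(c))}$ are admissible with $\varepsilon=0$. This completes part 1. We now assume the hypotheses of part 2, and make no further use of Eq. (5).

**Step 4: a random retraction in every dimension $n\ge2$.** Let $\Theta$ be uniform on $\mathbb S^{n-1}$, and let $\xi$ be independent and uniform on $[0,1]$. For a unit vector $\theta$, let $\Theta_a$ be the point a fraction $a$ of the way along the shortest arc from $\theta$ to $\Theta$. This arc is almost surely unique. Define

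$$J(r\theta)=\begin{cases}\mathrm{Law}\big((1+\xi)\Theta\big),&r\le1/2,\\[2pt] \mathrm{Law}\big((1+a\xi)\Theta_a\big),\quad a=2(1-r),&1/2\le r\le1,\\[2pt] \delta_{r\theta},&r\ge1.\end{cases}$$

The formulas agree at the interfaces. The kernel commutes with orthogonal maps, and its outputs have norm at least one.

In the middle region, using the same $(\xi,\Theta)$ shows that $J$ is Lipschitz in $r$. There is a rotation taking $\theta$ to $\theta'$ whose distance from the identity in operator norm is $|\theta-\theta'|$. It gives $W_2(J(r\theta),J(r\theta'))\le2|\theta-\theta'|$. Since $r\ge1/2$ in this region, $J$ is globally $W_2$-Lipschitz.

**Step 5: a retraction commuting with the flow.** After a shift of origin, $\psi_te=\exp(tA)e+tb$, with $A$ skew-symmetric and $Ab=0$. Let $\mathcal N$ be the closure of the orbit of $e_0$. If $b=0$, it is an orbit of the torus $\overline{\{\exp(tA)\}}$ and has dimension at most $\lfloor k/2\rfloor$. If $b\ne0$, it is a properly embedded curve.

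Under the hypotheses of part 2, $\mathcal N$ thus has codimension $n\ge2$. A group of isometries containing the $\psi_t$ acts transitively on it. By homogeneity, the nearest-point projection $\pi$ onto $\mathcal N$ is smooth on a tube of uniform radius, with normal discs as fibers.

For small $\rho>0$, define $K_\rho(e)=\delta_e$ when $\operatorname{dist}(e,\mathcal N)\ge\rho$. Otherwise set

$$K_\rho(e)=\mathrm{Law}(\pi e+\rho W),\qquad W\sim J\big((e-\pi e)/\rho\big),$$

with $J$ acting in the normal space at $\pi e$. This kernel commutes with the group and moves points by at most $3\rho$. Its outputs lie in the invariant set $\{\operatorname{dist}(\cdot,\mathcal N)\ge\rho\}$, which it fixes pointwise.

A smooth orthonormal normal frame shows that $K_\rho$ is Lipschitz on the ball of radius $2\rho$ about $e_0$. Homogeneity gives the same constant about every point of $\mathcal N$. Elsewhere $K_\rho$ is the identity, so it is globally Lipschitz.

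For a bounded Lipschitz function $g:C\to\mathbb R^m$, define

$$G(e,f)=\mathrm{Law}\big(Y,g(Y)\big),\qquad Y\sim K_\rho(e)\otimes\delta_f. \tag{11}$$

After one reconstruction, all later transitions are deterministic. Because $K_\rho$ commutes with $\psi_t$, Eq. (2) holds, and the rollout from $c_0$ has the law of

$$U_t=\big(\phi_tY,\,g(\phi_tY)\big),\qquad Y\sim\sigma:=K_\rho(e_0)\otimes\delta_{f_0}. \tag{12}$$

The decoder is admissible with $\varepsilon=3\rho$, and $|\phi_tY-\phi_tc_0|\le2\rho$. It remains to choose $g$.

**Step 6: the action of $\Gamma$ on seeds.** The law $\sigma$ is rotation invariant and absolutely continuous on the normal disc $\Delta$ of radius $2\rho$ at $c_0$. The group $\Gamma$ acts on $\Delta$ by orthogonal maps. Its orbits are countable sets or curves, so they are $\sigma$-null. Applying $\pi\times\mathrm{Id}$ shows that

$$\phi_ty=\phi_{t'}y',\quad y,y'\in\Delta\qquad\Longrightarrow\qquad t-t'\in\Gamma. \tag{13}$$

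For $s\in\Gamma$, the isometry $\psi_s$ fixes $\mathcal N$ pointwise. Thus $s$ acts trivially on $\Delta$ exactly when $s\in\Gamma_0$. Decompose the normal space into invariant lines and planes on which $\Gamma$ acts by signs and rotations. A vector with a nonzero component in each of them has stabilizer $\Gamma_0$. Hence $\Gamma/\Gamma_0$ acts freely outside a $\sigma$-null set.

**Step 7: encoding the target.** Let $\tilde z$ satisfy Eq. (6). Truncation and averaging over $[t,t+h]$ preserve that equation, and can be chosen to change the path arbitrarily little in mean square on $[0,T]$. We may therefore assume that $\tilde z$ is continuous and bounded by a constant $B$.

We use three standard facts (Kechris, 1995). A continuous action of a compact metrizable group on a Polish space has a Borel cross-section. An injective Borel map between standard Borel spaces has a Borel image and inverse. Any law on a Polish space is a Borel image of any atomless law on a standard Borel space.

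*Suppose $\Gamma/\Gamma_0$ is compact.* Choose a Borel set $\mathcal B\subset\Delta$ meeting each free orbit once. Then $Y=\phi_\tau\beta$, where $\beta\in\mathcal B$ and $\tau\in\Gamma\cap[0,\infty)$ represents a Haar-distributed element of $\Gamma/\Gamma_0$ independent of $\beta$. The law of $\beta$ is atomless because orbits are null.

Choose a Borel family of $\Gamma_0$-periodic paths $\zeta_b$, bounded by $B$, such that $\zeta_\beta$ has the law of $\tilde z$. Set

$$g(\phi_tb)=\zeta_b(t),\qquad b\in\mathcal B,\ t\ge0, \tag{14}$$

and $g=0$ elsewhere. If $\phi_tb=\phi_{t'}b'$, Eq. (13) gives $b=b'$ and then $t-t'\in\Gamma_0$. So $g$ is well defined and Borel. The process $g(\phi_tY)=\zeta_\beta(t+\tau)$ has the law of $\tilde z$, by Eq. (6).

*Suppose $\Gamma/\Gamma_0$ is not compact.* Then $\Gamma_0=\{0\}$, and $\Gamma$ is $p\mathbb Z$ or $\mathbb R$. Fix $\eta>0$ and a large $T'\in\Gamma$. The Rokhlin lemma for free measure-preserving actions (for flows, see Lind, 1975) gives a Borel set $\mathcal B\subset\Delta$ with these properties:

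- The map $(\tau,b)\mapsto\phi_\tau b$ is injective on $(\Gamma\cap[0,T'))\times\mathcal B$.
- Its image has probability at least $1-\eta/2$.
- Conditional on $Y=\phi_\tau\beta$ lying in this image, $\tau$ is uniform and independent of $\beta$.

Again $\beta$ is atomless. By Eq. (13), the map $(t,b)\mapsto\phi_tb$ is injective on $[0,T')\times\mathcal B$. Define $g$ by Eq. (14) for $t<T'$, and by zero elsewhere. For large $T'$, the event that $Y$ lies in the image and $\tau+T<T'$ has probability at least $1-\eta$. Conditional on this event, $g(\phi_tY)$ has the law of $\tilde z$ on $[0,T]$. The squared Wasserstein error is therefore at most $4B^2T\eta$.

In either case, approximate $g$ by bounded Lipschitz functions in $L^2$ of the finite measure $\int_0^T(\phi_t)_\#\sigma\,dt$. The resulting rollouts (12) have bounded continuous paths, so $D(G,Z)$ equals their Wasserstein distance to $Z$ in $\mathcal H$. This distance can be brought arbitrarily close to $2\rho\sqrt T$ or below. Letting $\rho\to0$ proves Theorem 1. □

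**The restriction at $k=2$.** Take a nontrivial rotation flow on $C=\mathbb R^2$, and let $\varepsilon<|c_0|$. Since the flow is periodic, $\Sigma$ is rotation invariant. If $c_0\notin\Sigma$, then $\Sigma$ misses an annulus around the circle through $c_0$. By Eq. (9), the mass of $K(c)$ outside that circle is constant in $c$. It is less than one at $c=0$ and tends to one at infinity, a contradiction. Hence no random target is approximable from $c_0\ne0$.

### B.4 PROOF OF COROLLARY 2

For $w$ perpendicular to the vector field at $c_0$, the map $(t,w)\mapsto\phi_t(c_0+w)$ embeds a thin closed ellipsoid containing $[0,T]\times\{0\}$ in its interior. Choose coordinates for $w$ so that it preserves orientation. An orientation-preserving smooth embedding of a closed $d$-ball in $\mathbb R^d$ extends to a compactly supported diffeomorphism (Palais, 1960). Call the extension $\Psi$.

Apply the same construction to a nonzero constant field $v_1$ and to $v_2(c)=-c$, each from a nonzero initial point. This gives $\Psi_1$ and $\Psi_2$. The image of $v_i$ under $\Psi\Psi_i^{-1}$ is globally Lipschitz and agrees with the given field near its orbit segment.

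Conjugating by this diffeomorphism, extended by the identity on $\mathbb R^m$, preserves Eq. (2) and changes $L$, $\varepsilon$, and $D$ by bounded factors. Part 2 of Theorem 1 applies to $v_1$, with $k=d$ and $\Gamma=\{0\}$. Part 1 applies to $v_2$, with $k=0$. This proves the first assertion.

For the second, Lemma 6 places $RZ$ within $D(G,Z)+\varepsilon\sqrt T$ of a deterministic path, whatever the flow. This gives necessity. Conversely, for $d\ge3$, general position approximates any continuous path uniformly by smooth embedded arcs with nonzero velocity and the same starting point. Each such arc is an orbit segment of a smooth compactly supported field. Replace $RZ$ by that arc and apply the first assertion. □

## C RIGIDITY ON HYPERBOLIC SETS

We prove Theorem 3 by showing that $\Lambda\subseteq\Sigma$.

**Step 1: exponential closeness of orbits.** There are $\gamma,A,\lambda>0$ such that, for $x\in\Lambda$, $y\in\mathbb R^d$, and integers $N\ge1$,

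$$\max_{n\in\mathbb Z,\,|n|\le N}|\phi_ny-\phi_nx|\le\gamma\quad\Longrightarrow\quad\min_{|\tau|\le1}|\phi_\tau y-x|\le Ae^{-\lambda N}. \tag{15}$$

This estimate is classical (Fisher and Hasselblatt, 2019). We recall the argument because $y$ need not lie in $\Lambda$.

Choose an integer $n_1$ for which $D\phi_{n_1}|_{E^s}$ and $D\phi_{-n_1}|_{E^u}$ have norm at most $1/4$. For $|jn_1|\le N$, the orbit of $y$ crosses the hyperplane $\phi_{jn_1}x+(E^s\oplus E^u)$ at time $jn_1+O(\gamma)$, with offset $w_j=O(\gamma)$. The transition maps between consecutive hyperplanes, and their inverses, are uniformly $C^1$. They fix zero and have derivatives $D\phi_{\pm n_1}$ there.

In the norm $\|w\|=\max(|w^s|,|w^u|)$, sufficiently small $\gamma$ therefore gives

$$|w_j^s|\le\tfrac12\|w_{j-1}\|,\qquad |w_j^u|\le\tfrac12\|w_{j+1}\|.$$

Iteration yields $\|w_0\|=O(2^{-N/n_1})$, which is Eq. (15).

**Step 2: two quantities that control each other.** Define

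$$r=\sup_{x\in\Lambda}\operatorname{dist}(x,\Sigma),\qquad q=\sup\big\{\Pr(|Y-x|>\gamma):x\in\Lambda,\ Y\text{ a seed for }x\big\}.$$

Lemma 5 and Eq. (3) give $r\le\varepsilon$ and $q\le4\varepsilon^2/\gamma^2$. Assume $10\varepsilon\le\gamma$. We claim that

$$q\le(2Lr/\gamma)^2, \tag{16}$$

$$r\le Ae^{-\lambda N}\quad\text{whenever }N\ge1\text{ and }(2N+1)q<1. \tag{17}$$

For Eq. (16), let $Y$ be a seed for $x\in\Lambda$, and choose $c\in\Sigma$ with $|c-x|\le r$. Couple $Y$ with $Y'\sim K(x)$ so that $|Y-Y'|\le2\varepsilon$. Couple $Y'$ with $Y''\sim K(c)$ so that $\|Y'-Y''\|_2\le Lr$. Since $c$ is a seed for itself, Lemma 5(3) gives $|Y''-c|\le2\varepsilon$ almost surely. Thus

$$|Y-x|\le5\varepsilon+|Y'-Y''|\le\gamma/2+|Y'-Y''|,$$

and Chebyshev's inequality gives Eq. (16).

For Eq. (17), fix $x\in\Lambda$ and take a seed $Y$ for $\phi_{-N}x$. For $|n|\le N$, the variable $\phi_{N+n}Y$ is a seed for $\phi_nx$. By a union bound, some realization $y_0\in\Sigma$ satisfies $|\phi_{N+n}y_0-\phi_nx|\le\gamma$ at all $2N+1$ times. Equation (15) places $\phi_{N+\tau}y_0$ within $Ae^{-\lambda N}$ of $x$ for some $|\tau|\le1$. This point is pure because $N+\tau\ge0$.

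**Step 3: proof of part 1.** If $q=0$, Eq. (17) gives $r=0$, so $\Lambda\subseteq\Sigma$. Suppose $q>0$. Taking $\varepsilon_0$ small ensures $q\le1/8$. Then $N=\lfloor1/(4q)\rfloor$ is allowed in Eq. (17), and $N\ge1/(8q)$. Equations (16)–(17) give

$$L\ \ge\ \frac{\gamma\sqrt q}{2A}\,e^{\lambda/(8q)}\ >\ e^{\lambda/(16q)}\ \ge\ \exp\!\Big(\frac{\lambda\gamma^2}{64\,\varepsilon^2}\Big).$$

The middle inequality holds for all sufficiently small $q$, hence after decreasing $\varepsilon_0$. This proves part 1 with $\kappa=\lambda\gamma^2/64$. The argument applies unchanged in the compact setting.

**Step 4: the local structure of an attractor.** Assume the hypotheses of part 2. Fix $a\in\Lambda$, and let $I\subset\Lambda$ be a small open arc of its strong unstable manifold containing $a$. We use three standard consequences of the stable manifold theorem and local product structure (Bowen and Ruelle, 1975; Fisher and Hasselblatt, 2019).

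- **(H1)** Projection along local weak stable manifolds defines a continuous retraction $h$ from a neighborhood of $a$ in $\mathbb R^d$ onto $I$. The points $y$ and $h(y)$ have the same $\omega$-limit set, and $\sup_{t\ge0}|\phi_ty-\phi_th(y)|\to0$ as $y\to a$.
- **(H2)** The points whose $\omega$-limit set is $\Lambda$ are dense in $I$.
- **(H3)** Every $a'\in I\setminus\{a\}$ sufficiently close to $a$ satisfies $|\phi_ta'-\phi_ta|>\gamma$ for some $t\ge0$.

Choose $r_1>0$ such that, on the closed ball of radius $2r_1$ about $a$, the map $h$ is defined and the supremum in (H1) is at most $\gamma/4$. Decrease $\varepsilon_0$ so that

$$4\varepsilon_0^2/r_1^2+128\,\varepsilon_0^2/\gamma^2<1/2. \tag{18}$$

These choices do not involve $L$.

**Step 5: a curve of pure states crosses the stable leaves.** Given $L$, choose $a'$ and $t$ as in (H3), with $L^2|a'-a|^2<r_1^2/2$.

The superposition principle states that an $\ell$-Lipschitz path $(\mu_s)_{0\le s\le1}$ in $\mathcal P_2(\mathbb R^d)$ is the family of marginals of a random absolutely continuous curve $\eta$ with $\mathbb E\int_0^1|\dot\eta|^2\le\ell^2$ (Lisini, 2007). Apply it to $\mu_s=K((1-s)a+sa')$, for which $\ell=L|a'-a|$. Almost surely $\eta(s)\in\Sigma$ for all rational $s$, and hence for all $s$.

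Both endpoints are seeds. By Lemma 5, Chebyshev's inequality, and Eq. (18), the following bounds hold together with positive probability:

$$\operatorname{length}(\eta)\le r_1,\qquad|\eta(0)-a|\le r_1,$$

$$|\phi_t\eta(0)-\phi_ta|\le\gamma/4,\qquad|\phi_t\eta(1)-\phi_ta'|\le\gamma/4.$$

Fix such a curve in $\Sigma$. It lies within $2r_1$ of $a$, and $|\phi_t\eta(0)-\phi_t\eta(1)|>\gamma/2$. By the choice of $r_1$, this forces $h(\eta(0))\ne h(\eta(1))$.

The continuous path $h\circ\eta$ therefore covers a subarc of $I$. By (H1)–(H2), some point of $\eta$ has $\omega$-limit set $\Lambda$. Since $\Sigma$ is closed and forward invariant, $\Lambda\subseteq\Sigma$. □

**Minimal attractors.** Let $\Lambda$ be a compact attracting set in which every orbit is dense. For small $\varepsilon$, the $\varepsilon$-dense set $\Sigma$ meets its basin. Every point of the basin has $\omega$-limit set $\Lambda$, so again $\Lambda\subseteq\Sigma$. This gives the claim in Section 4 about equilibria, cycles, and tori.

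## D THE HORSESHOE CONSTRUCTION

We prove Proposition 4. Give $\Omega=\{0,1\}^{\mathbb Z}$ the metric

$$d(\omega,\omega')=4^{-\min\{|n|:\,\omega_n\ne\omega'_n\}},$$

and let $\mathsf s$ be the shift. The space $\Lambda_*$ is $\Omega\times\mathbb R$ with $[\omega,s+1]=[\mathsf s\omega,s]$.

To realize it in Euclidean space, take a horseshoe diffeomorphism of the sphere whose affine branches have factors $4$ and $1/4$. Embed its mapping torus, and extend the suspension field with contraction in the normal directions. Then $\Lambda_*$ is a hyperbolic set, and its Euclidean metric is locally bi-Lipschitz equivalent to $d(\omega,\omega')+|s-s'|$. Implied constants below depend only on this embedding.

**Step 1: breaking long blocks at a random phase.** Fix $N\ge2$. For $\theta\in\mathbb Z/N\mathbb Z$, obtain $B_\theta\omega$ from $\omega$ by setting to zero each symbol whose site is congruent to $\theta$ and lies in a block of $N$ consecutive ones of $\omega$.

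Every such block contains a site congruent to $\theta$, so $B_\theta\omega$ has no block of $N$ ones. Sequences without such a block are fixed by every $B_\theta$. Also $\mathsf sB_\theta=B_{\theta-1}\mathsf s$. With $\theta$ uniform, the kernel

$$K_N[\omega,s]=\mathrm{Law}\,[B_\theta\omega,s]$$

is therefore well defined and commutes with the flow. Its outputs lie in an invariant set that it fixes pointwise.

As in Eqs. (11)–(12), the decoder $G(c)=\mathrm{Law}(Y,g(Y))$, with $Y\sim K_N(c)$, composes exactly. Its rollout is $(\phi_tY,g(\phi_tY))$, with $Y\sim K_N(c_0)$.

**Step 2: recovery error and sensitivity.** Each site is changed with probability at most $1/N$. Hence

$$\mathbb E\,d(B_\theta\omega,\omega)^2\le\frac1N\sum_{n\in\mathbb Z}16^{-|n|}\le\frac2N,$$

and the recovery error is $O(N^{-1/2})$. The symbol $(B_\theta\omega)_n$ depends only on sites within distance $N$ of $n$. Thus $B_\theta$ is $4^N$-Lipschitz, and $K_N$ has Lipschitz constant $O(4^N)$.

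Take $g=0$ and $N$ a sufficiently large constant multiple of $\varepsilon^{-2}$. The decoder is then $(\exp(\kappa'/\varepsilon^2),\varepsilon)$-admissible. For the given $\omega$, the $N$ sequences $B_\theta\omega$ are distinct, since each changes a nonempty set of sites in its own residue class. Every sample of the rollout is therefore nonconstant and determines all the others. This proves part 1.

**Step 3: arbitrary targets.** The sequence $\omega$ is not periodic. Choose $n_0$ so that the cylinder $\mathcal C$ of sequences agreeing with it on $[-n_0,n_0]$ is disjoint from $\mathsf s^j\mathcal C$ for $1\le j\le T$. Then $(t,\omega')\mapsto[\omega',t]$ is injective on $[0,T]\times\mathcal C$. All but at most $2n_0+1$ of the $N$ seeds lie in $\mathcal C$.

Approximate the law of $z$ in $W_2$ by a law supported on finitely many continuous paths. Assign these paths to the seeds in $\mathcal C$, in proportions tending to their weights as $N\to\infty$. Let $g$ follow the assigned path along each seed's orbit segment, and set it to zero elsewhere.

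This function is bounded uniformly in $N$, and the remaining seeds have probability $O(n_0/N)$. The law of $g(\phi_tY)$ on $[0,T]$ therefore converges in $W_2$ to the chosen finite law. Replace $g$ by a Lipschitz approximation, as in Appendix B. The coarse error is $O(N^{-1/2})$, so part 2 follows. □
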